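# Linear Interpolation of One Noise-Free Orbit Learns the Climate of Mixing Collet–Eckmann and Pomeau–Manneville Maps

Claude

*Autonomous unpublished manuscript*

We study the deterministic model obtained by joining $n$ steps of a noise-free orbit of an interval map with straight lines and closing the orbit up at its last point. We prove three things.

(i) For a mixing Collet–Eckmann map with quadratic critical points and negative Schwarzian derivative, such as the full logistic map, the model almost surely has a single long-term distribution for large $n$. Its $L^1$ error is $O((\log n)^5/n)$. Statistical stability and linear response are not assumed.

(ii) For the Pomeau–Manneville maps with any $0<\gamma<1$ the same holds with error $O(n^{\gamma-1}(\log n)^6)$. Neither power of $n$ can be improved for this model.

(iii) A recurrent conjugate network with this readout is statistically consistent on both classes of maps.

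## 1 Detailed Motivation

A learnt model of a chaotic system soon loses track of the true orbit. One can still ask that its orbits be distributed like the true ones, that is, that it have the right *climate*. Embedding theorems show that an exact model exists [10, 17, 18], but they say nothing about the climate of an inexact one.

Manjunath and de Clercq [18] tested their recurrent conjugate networks on two examples where this is delicate. The first is the full logistic map, arbitrarily close to which lie smooth maps whose typical orbits spend nearly all their time near a fixed point [28]. The second is the Pomeau–Manneville map, whose neutral fixed point becomes attracting under an arbitrarily small error. Their networks, with piecewise linear (ReLU) hidden layers, nevertheless reproduced the statistics of both. They report this as a numerical finding. It raises the question whether a deterministic model fitted to one-step data can be *guaranteed* to have the right climate for such systems.

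The guarantees for learnt models that we know of do not reach these examples. Louw and Ortega [16] assume structural stability. The results of Park, Yang and Chandramoorthy [23] and of Poggi et al. [24] concern hyperbolic systems. For non-hyperbolic quadratic maps the invariant measure is continuous along suitable sets of parameters [29], with Hölder exponent no better than $1/2$ in general [2]. A learning algorithm has no evident reason to stay in such a set. Stochastic stability [26] concerns the true map run with added noise.

A second line of work approximates a known map by a finite Markov chain. Ulam's method converges for uniformly expanding interval maps [14], at rate $(\log n)/n$ with $n$ cells [11], and for maps with a neutral fixed point [20]. Piecewise linear Markov approximations of expanding maps are treated in [8], and invariant measures are computed from interpolated data in [7]. We know of no convergence theorem for the interpolant of an orbit of a general Collet–Eckmann or Pomeau–Manneville map.

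We give such a theorem, with rates. The starting point is classical: an orbit sends data points to data points, so its linear interpolant is a Markov map. This rules out attracting cycles. It does not rule out regions where the model lingers much longer than the true system, and near a critical point the slope of the model is wrong by a factor that does not tend to one. Most of our work goes into excluding such regions.

In the Collet–Eckmann case, time averages over the training data typically have errors of order $n^{-1/2}$ [13]. The climate of the model has error $n^{-1}$ up to logarithms, and this in $L^1$, although the true density is unbounded. Running the model therefore gives much better statistics than the data from which it was built.

Our results concern fully observed, noise-free interval maps and one specific readout. They do not cover the trained deep networks of [18].

## 2 Preliminaries

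Let $U=[0,1]$. Lebesgue measure is written $\lambda$ or $|\cdot|$, and $\lambda_I$ is its normalized restriction to $I$. The norm $\|\cdot\|$ is the total variation norm of a measure or the $L^1$ norm of a density. Positive constants $c,C$ depend only on the map and may change from line to line. A map *has climate* $\nu$ if the empirical measures of Lebesgue almost every orbit converge weakly to $\nu$.

**Definition 1.** Let $T:U\to U$ be $C^3$, with a finite nonempty critical set $\Sigma\subset(0,1)$. Suppose that $T''\ne0$ on $\Sigma$ and that the Schwarzian derivative is negative off $\Sigma$. We call $T$ a *mixing Collet–Eckmann map* if
$$|(T^j)'(Ts)|\ge ce^{cj}\qquad(s\in\Sigma,\ j\ge0),\tag{1}$$
and there are an invariant probability $\mu=\rho\lambda$ and $\theta\in(0,1)$ with
$$c|A|\le\mu(A)\le C|A|^{1/2}\quad\text{for all Borel sets }A,\tag{2}$$
$$\Big|\int\varphi\cdot\psi\circ T^k\,d\mu-\int\varphi\,d\mu\int\psi\,d\mu\Big|\le C\theta^k\|\varphi\|_{BV}\|\psi\|_\infty.\tag{3}$$

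For topologically mixing unimodal maps, only (1) needs to be checked.

**Theorem 1 (recalled from [1, 12, 13, 21, 22]).** *Let $T$ satisfy the first two sentences of Definition 1, have one critical point, and be topologically mixing. Then (1) implies (2) and (3). Moreover, (1) holds for Lebesgue almost every parameter $a$ at which $au(1-u)$ has no attracting cycle.*

The upper bound in (2) is from [22], the lower bound from [12, 21], (3) from [13], and the last sentence from [1]. Thus Definition 1 includes the full logistic map. It also includes almost every logistic map without an attracting cycle, after passing to its last renormalization and restricting to the core interval.

Let $B(\Sigma,t)$ be the open $t$-neighborhood of $\Sigma$. We have $|T'(z)|\asymp\operatorname{dist}(z,\Sigma)$. Invariance and (2) therefore give
$$\mu(B(\Sigma,t))\le\mu(TB(\Sigma,t))\le Ct.\tag{4}$$

Our second class is the Pomeau–Manneville family used in [18]:
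$$Tu=\begin{cases}T_0u=u(1+2^\gamma u^\gamma),&u\le1/2,\\ T_1u=2u-1,&u>1/2,\end{cases}\qquad 0<\gamma<1.\tag{5}$$
Here we put $\Sigma=\{1/2\}$.

To treat both classes together, let $Y=U$ for a Collet–Eckmann map and $Y=(1/2,1]$ for (5). Define
$$r(z)=1+\min\{j\ge0:T^jz\in Y\},\qquad Gz=T^{r(z)}z.$$
We call $z,Tz,\dots,T^{r(z)-1}z$ an *excursion*. In the first class $G=T$.

For (5), put $a_j=T_0^{-j}(1)$, so that $r=j$ on $(a_j,a_{j-1}]$. We borrow the following facts from [15, 27, 30].

**(F1).** We have $a_j\asymp j^{-1/\gamma}$. There is an invariant probability $\mu=\rho\lambda$ with $\rho$ decreasing and $\rho(u)\asymp u^{-\gamma}$.

**(F2).** The map $G$ takes each $(a_j,a_{j-1}]$ increasingly onto $(0,1]$, with $G'\ge2$. There is $D$ such that $D^{-1}\le|J|\,(G^k)'\le D$ on every branch $J$ of every $G^k$. Also, $G$ has an ergodic invariant density bounded above and below.

## 3 Statistical Instability and Smooth Interpolation

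We first note that zero training error, even together with accuracy in every derivative, does not control the climate. The mechanism is that of [28].

**Theorem 2.** *Let $Tu=4u(1-u)$, and fix a finite set of data points not containing $1/2$. There are maps $\widetilde T_k\to T$ in $C^\infty$ that agree with $T$ on the data and whose climates converge to the point mass at $0$.*

**Proof.** Take a smooth bump function $\chi$ that equals $1$ near $1/2$, is supported in $(0.4,0.6)$, and vanishes on the data. Let $z_k\downarrow0$ be the successive preimages of $1/2$ under the left branch. Put $\widetilde T_k=T-z_{k+1}\chi$. For large $k$ this map is unimodal with negative Schwarzian derivative. It has the superattracting cycle $1/2,\ 1-z_{k+1},\ z_k,\dots,z_1$, which therefore attracts almost every point [19]. The uniform measures on these cycles converge to the point mass at $0$. ■

## 4 Interpolating Models: Some Basics

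Let $T$ belong to either class, and let the data be $u_k=T^ku_0$ for $0\le k\le n$. For almost every $u_0$ these points are distinct and avoid $\Sigma$. They divide their convex hull $U_n$ into $n$ open intervals, called *gaps*. The two components of $U\setminus U_n$ are the *outer intervals*. A gap with endpoint $u_n$ is a *closing gap*. Put
$$\eta=(\log n)^7/n.$$

**Definition 2.** An *interpolating model* is a continuous map $F=F_n:U_n\to U_n$, affine on each gap, with $F(u_k)=u_{k+1}$ for $k<n$. The value $F(u_n)$ may be any data point for which every closing gap has an image of length at least $\eta$.

The data do not specify $F(u_n)$, and the rule for it prevents a nearly flat piece. It affects at most two gaps. In both classes all gaps will have length $o(\eta)$, so admissible values exist for large $n$. All estimates are uniform over this choice. The model is a ReLU network with one hidden layer; see [25] for the minimal-norm property of linear splines.

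Each $F(I)$ is a union of gaps, up to endpoints. We identify a measure on the set of gaps with the measure on $U$ that is uniform on each gap. From such an initial law, the gaps visited by an orbit of $F$ form a Markov chain with
$$P(I,J)=|J|/|F(I)|\quad\text{if }J\subset F(I),\qquad P(I,J)=0\quad\text{otherwise}.$$
For a measure $m$, let $\bar m$ give each gap $I$ the mass $m(I)$ and vanish off $U_n$. We write $\bar\rho$ for the density of $\bar\mu$.

**Lemma 1.** *If all gaps are shorter than $\eta$ and $P$ has a unique stationary distribution $\nu$, then $F$ has climate $\nu$.*

**Proof.** The chain has one closed class, and almost every orbit enters it. The set of endpoints of the gaps in this class is forward invariant, so it contains $u_n$. Hence the class contains a closing gap, whose image contains at least two gaps.

Almost every path visits this gap infinitely often, so the lengths of its cylinders tend to zero. The itinerary thus determines almost every point, and $\nu$ is ergodic because the class is irreducible. On the class, $\nu$ is equivalent to $\lambda$. Birkhoff's theorem completes the proof. ■

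Call a gap *singular* if it is closing or meets $\Sigma$, and *regular* otherwise. The maps $T$ and $F$ take a regular gap monotonically onto the same interval. Put $\omega=|T'|/|F'|$ on regular gaps and $\omega=0$ elsewhere, and define
$$\Omega_k=\prod_{i<k}\omega\circ T^i,\qquad e_k=\|\rho-\bar\rho\|+\int(1-\Omega_k)_+\,d\mu.$$

Let $Q_k^F(\alpha)$ be the law of the gaps visited by $F$ at times $0,\dots,k$, starting from $\alpha$. Let $Q_k^T$ be the corresponding law for $T$ starting from $\mu$, with an extra symbol for $U\setminus U_n$.

**Lemma 2.** *Let $\varphi$ be an initial density that is constant on gaps, and let $I_0,\dots,I_{k-1}$ be regular. The chain follows $I_0,\dots,I_k$ with probability*
$$\int_{I_0\cap T^{-1}I_1\cap\dots\cap T^{-k}I_k}\varphi\,\Omega_k\,d\lambda.\tag{6}$$
*Consequently $\|Q_k^F(\bar\mu)-Q_k^T\|\le2e_k$.*

**Proof.** If a transition is forbidden, both quantities in the first claim vanish. Otherwise $T^k$ maps the domain of integration diffeomorphically onto $I_k$. Both quantities then equal $\varphi(I_0)|I_k|\big/\prod_{i<k}|F'(I_i)|$.

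It follows that the common part of the two laws has mass at least
$$\int\min(\rho,\bar\rho\,\Omega_k)\,d\lambda\ge\int\min(1,\Omega_k)\,d\mu-\|\rho-\bar\rho\|=1-e_k.$$
Each law has mass at most one, which gives the second claim. ■

## 5 A Criterion for Statistical Consistency

Lemma 2 covers typical starting points for a limited time. To control the climate, we must show that the model leaves *every* gap and rejoins typical behavior quickly.

Fix an integer $L=L(n)$. A *round* runs the chain until it has made $L$ steps out of regular gaps in $Y$, or one step out of a singular gap, whichever comes first. In the first case the round is *regular*. In the second it *exits through* that singular gap $S$, and its conditional final law is $\lambda_{F(S)}$. Call $S$ *wide* if $|F(S)|\ge\eta$. Closing gaps are wide.

Let $\Omega^*(z)$ be the product of $\omega$ over the first $L$ excursions of $z$. Summing (6) over paths, a round started from $\alpha$ is regular and ends in $J$ with probability
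$$\int\Omega^*\cdot1_J\circ G^L\,d\alpha.\tag{7}$$

For measures, $\alpha\le\beta+o(1)$ will mean that the mass of $(\alpha-\beta)_+$ tends to zero as $n\to\infty$, uniformly over gaps and models.

**Theorem 3. (Consistency Criterion.)** *Suppose that for large $n$ all gaps are shorter than $\eta$ and no round lasts more than $M=M(n)$ steps. Suppose also that there are a constant $D$ and a probability $m\ge\lambda/D$, with $m(U_n)\to1$, such that:*

*(a) for every gap $I$, the measure $G^L_*\lambda_I$ is within $o(1)$ in norm of a probability lying between $m/D$ and $Dm$;*

*(b) for every gap $I$, $\int(\Omega^*-D)_+\,d\lambda_I=o(1)$;*

*(c) $\bar m\{\Omega^*<1/2\}=o(\eta)$;*

*(d) if $S$ is singular and not wide, a round started from $\lambda_{F(S)}$ is regular or exits through a wide gap with probability at least $1/4$.*

*Then for large $n$ the model has a climate $\nu_n$. With $C$ depending only on $D$,*
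$$\|\nu_n-\mu\|\le Ce_{6M},\qquad\|Q_k^F(\nu_n)-Q_k^T\|\le Ce_{6M}+2e_k.$$

**Proof.** Start from any gap and run one round. If it exits through a gap that is not wide, run a second round. By (d), with probability at least $1/4$ the last of these rounds is regular or exits through a wide gap.

By (7), (a) and (b), the regular outcomes of a round have law at most $D^2\bar m+o(1)$. An exit through a wide gap has law at most $D\bar m/\eta$. So for large $n$ the law now reached dominates a measure $\alpha$ on the gaps with
$$\|\alpha\|\ge1/5,\qquad\alpha\le C\bar m/\eta.$$

Run one more round. By (c), $\alpha\{\Omega^*<1/2\}=o(1)$. By (7) and (a), the final law is therefore at least $\bar m/(10D)-o(1)$.

We have defined a stopping time $\tau\le3M$. For any two starting gaps, the laws at time $\tau$ have a common part $\beta$ of mass at least $1/(20D)$. Put
$$\mathcal A=\frac1{6M}\sum_{j<6M}P^j.$$
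By the strong Markov property, the two corresponding rows of $\mathcal A$ both dominate $(6M)^{-1}\sum_{j<3M}\beta P^j$. Hence $\mathcal A$ contracts signed measures of total mass zero by the factor $1-1/(40D)$. So $P$ has a unique stationary distribution $\nu_n$, and Lemma 1 applies.

Taking marginals in Lemma 2 and using the invariance of $\mu$ gives $\|\bar\mu\mathcal A-\bar\mu\|\le2e_{6M}$. The contraction then yields
$$\|\bar\mu-\mu(U_n)\nu_n\|\le80D\,e_{6M}.$$
Since $1-\mu(U_n)\le\|\mu-\bar\mu\|\le e_{6M}$, the first bound follows. The second follows from Lemma 2 and $\|Q_k^F(\nu_n)-Q_k^F(\bar\mu)\|\le\|\nu_n-\bar\mu\|$. ■

We use the same scales in both applications. Let $N$ be the least power of two with $N\ge n$, and put
$$w=(\log N)^3/N,\qquad\delta=(\log N)^5/N,\qquad L=\lceil A\log N\rceil,$$
where $A$ is a large constant. Then $Lw/\delta\to0$ and $L\delta/\eta\to0$.

## 6 Critical Points and the Statistical Consistency Theorem

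In this section $T$ is a mixing Collet–Eckmann map. Its density can have a singularity at every point of a dense critical orbit, so we first approximate it. The convexity used below is a standard consequence of negative Schwarzian derivative (e.g., [12, 19]).

**Lemma 3.** *For each $k\ge1$ there is a function $\rho_k\ge c$ with*
$$\|\rho-\rho_k\|\le C\theta^k,\qquad\operatorname{Var}(1/\rho_k)\le Ck,\qquad\operatorname{Var}(\log\rho_k)\le Ck^2.$$
*Moreover, for every interval $I$,*
$$\|T^k_*\lambda_I-\mu\|\le Ck\theta^k/|I|.\tag{8}$$

**Proof.** A *lap* of $T^j$ is a component of the complement of its critical set. If $J$ is such a lap, then $T^{j-1}J$ lies in a single lap of $T$. Apply (3) to $1_J$ and the indicator of the complement of that lap. Together with (2), this gives $|J|\le C\theta^j$.

Approximating $1/\rho$ in $L^1(\mu)$ by functions of bounded variation, we obtain from (3) that $T^p_*\lambda\to\mu$ in norm. Choose $p>k$ with $\|T^p_*\lambda-\mu\|\le\theta^k$. Call a lap of $T^p$ *good* if $T^p$ takes both its endpoints into $\Sigma_k=\bigcup_{j=1}^kT^j\Sigma$.

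Any other lap $J$ either touches $\partial U$, or has an endpoint that $T^{p-j}$ takes into $\Sigma$ for some $j>k$. In the latter case $T^{p-j}J$ lies in a lap of $T^j$, so $T^{p-j}J\subset B(\Sigma,C\theta^j)$. By (2), invariance and (4), the laps that are not good have total length at most $C\theta^k$.

An inverse branch $f$ of $T^p$ has positive Schwarzian derivative. So $|f'|^{-1/2}$ is concave, and $|f'|$ is convex. The contribution of the good laps to the density of $T^p_*\lambda$ is therefore convex on each component of $U\setminus\Sigma_k$. It has $O(k)$ monotone pieces.

Let $\rho_k$ be this contribution truncated to $[c,\theta^{-2k}]$, with $c$ from (2). The variation bounds follow. So does the norm bound, since $\mu\{\rho>\theta^{-2k}\}\le C\theta^k$ by (2).

Finally, $\varphi=1_I/(|I|\rho_k)$ satisfies $\|\varphi\|_{BV}\le Ck/|I|$ and $\|\varphi\mu-\lambda_I\|\le C\theta^k/|I|$. Applying (3) proves (8). ■

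Put $Z=B(\Sigma,\delta)$. For $s\in\Sigma$ put $W_s=T(B(s,\delta))$, an interval of length comparable to $\delta^2$. The next lemma is a binding period argument in the sense of [3], with the period chosen by summability as in [4, 26].

**Lemma 4.** *There is $b>0$ such that, for small $\delta$ and all $s\in\Sigma$,*
$$T^kW_s\cap Z=\emptyset\quad\big(0\le k<c\log(1/\delta)\big),\qquad\lambda_{W_s}(T^{-k}Z)\le C\delta^b\quad(k\ge0).$$

**Proof.** Put $\Delta_j=|(T^j)'(Ts)|$ and $d_j=\operatorname{dist}(T^{j+1}s,\Sigma)\asymp\Delta_{j+1}/\Delta_j$. Fix a small $\kappa>0$, and let $p$ be the least $j$ with $\delta\Delta_j>\kappa\Delta_{j+1}^{1/4}$. It exists by (1), because $T'$ is bounded. For $j<p$,
$$\delta^2\Delta_j/d_j\le C\kappa^2\Delta_{j+1}^{-1/2},\qquad d_j\ge c\delta/\kappa\ge2\delta.$$

Suppose that $j<p$ and $T^j$ has distortion at most $2$ on $W_s$. Then $|T^jW_s|/d_j\le C\kappa^2\Delta_{j+1}^{-1/2}\le1/2$. The oscillation of $\log|T'|$ on $T^jW_s$ is also at most $C\kappa^2\Delta_{j+1}^{-1/2}$. For small $\kappa$ these oscillations sum to less than $\log2$. By induction, $T^p$ has distortion at most $2$ on $W_s$, and $T^jW_s$ avoids $Z$ for $j<p$.

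At time $p$ we have $\Delta_p\ge c/\delta$, so $p\ge c\log(1/\delta)$. By (1), for some $b>0$,
$$|T^pW_s|\ge c\delta^2\Delta_p\ge c\delta\Delta_{p+1}^{1/4}\ge c\delta^{1-b}.$$
For $k\ge p$ we have $|T^{-(k-p)}Z|\le C\mu(Z)\le C\delta$. Pulling back by $T^p$ gives the second claim. ■

We now turn to the data. Let $R_s$ be the set of points of $W_s$ whose orbits meet $Z$ at one of the times $0,\dots,L$. The recurrence estimate and the use of a maximal inequality below follow ideas of Collet [5].

**Lemma 5.** *There is $K$ such that, for each fixed $A$, almost every $u_0$ and all large $n$:*

*(i) every gap and outer interval has $\mu$-measure at most $w$;*

*(ii) every gap and outer interval has length at least $n^{-K}$;*

*(iii) every interval $H\subset W_s$ with a data point as an endpoint satisfies $\lambda_H(R_s)\le1/2$.*

**Proof.** We may draw $u_0$ from $\mu$. In each part we bound the probability of failure and apply the Borel–Cantelli lemma.

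(i) Divide $U$ into intervals of $\mu$-measure between $w/4$ and $w/2$. It suffices that the data meet each of them. Choose $\ell=O(\log n)$ with $\theta^\ell\le n^{-5}$. Let $q_i$ be the probability of missing a given interval at times $0,\ell,\dots,(i-1)\ell$. By (3),
$$q_i\le(1-w/4)q_{i-1}+Cn^{-5}.$$
So the data miss it with probability at most $e^{-c(\log n)^2}+Cn^{-4}$. There are fewer than $n$ intervals.

(ii) We claim that $\mu\{|T^kz-z|\le t\}\le Ct^c$, uniformly in $k\ge1$. Let $\Lambda\ge2$ be a Lipschitz constant of $T$, and put $p=\lfloor\log(1/t)/(4\log\Lambda)\rfloor$. If $k>p$, put $k'=k$. Otherwise let $k'$ be a multiple of $k$ in $[p,2p]$. In both cases $|T^kz-z|\le t$ implies $|T^{k'}z-z|\le t^{1/2}$.

Divide $U$ into intervals of length comparable to $h=\max(t^{1/2},\theta^{p/2})$. Apply (3) to each interval and its $h$-neighborhood. By (2), the measure in question is at most $Ch^{1/2}+C\theta^p/h$, which proves the claim.

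Hence two data points lie within $n^{-K}$ of each other with probability at most $Cn^{2-cK}$. A data point lies that close to $\partial U$ with probability at most $Cn^{1-K/2}$. Both bounds are summable for large $K$.

(iii) Lemma 4 gives $|R_s|\le CL\delta^{2+b}$. Let $R_s^*$ be the union of the closures of all intervals $H\subset W_s$ with $\lambda_H(R_s)>1/2$. The Hardy–Littlewood maximal inequality gives $|R_s^*|\le C|R_s|$. By (2), one of $u_0,\dots,u_N$ lies in $R_s^*$ with probability at most $CNL^{1/2}\delta^{1+b/2}$. This event depends only on $N$, and the bound is summable over powers of two. ■

**Theorem 4. (Statistical Consistency Theorem.)** *Let $T$ be a mixing Collet–Eckmann map as in Definition 1. For Lebesgue almost every $u_0$ and all $n\ge n_0(u_0)$, every interpolating model has a climate $\nu_n$, and*
$$\|\nu_n-\mu\|\le C\frac{(\log n)^5}{n},\qquad\|Q_k^F(\nu_n)-Q_k^T\|\le C(k+\log n)\frac{(\log n)^4}{n}\quad(k\ge0).$$

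**Proof.** By Lemma 5 and (2), gaps have length at most $Cw$. In particular, a gap that meets $\Sigma$ lies in $Z$.

We first estimate $e_k$. Choose $p=O(\log n)$ with $\theta^p\le1/n$. Then $\int_I\rho_p\,d\lambda\le2w$ on every gap $I$. So the $L^1$ distance on $I$ between $\rho_p$ and its average is at most
$$2\int_I(\rho_p-\inf_I\rho_p)\,d\lambda\le4w\operatorname{osc}_I\log\rho_p.$$
Summing over gaps, adding the outer intervals and using Lemma 3, we get
$$\|\rho-\bar\rho\|\le Cw(\log n)^2.\tag{9}$$

On a regular gap $I$, the mean value theorem gives $|\log\omega|\le\operatorname{osc}_I\log|T'|$. These oscillations sum to $O(\log n)$ over the gaps that avoid $B(\Sigma,w)$. The remaining gaps, the closing gaps and the outer intervals have total $\mu$-measure $O(w)$. Hence $\int(1-\omega)_+\,d\mu\le Cw\log n$. Since $(1-\Omega_k)_+\le\sum_{i<k}(1-\omega\circ T^i)_+$, we obtain
$$e_k\le Cw\log n\,(k+\log n).\tag{10}$$

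We next verify Theorem 3 with $m=\mu$ and $M=L$. Choose $A$ so that $L\theta^L\le n^{-3K}$ for large $n$. We shall use that at a point $z\notin Z$ of a regular gap,
$$|\log\omega(z)|\le Cw/\delta=o(1/L).\tag{11}$$

*Condition (a)* follows from (8) and Lemma 5(ii).

*Condition (b).* On a regular gap, $\operatorname{dist}(\cdot,\Sigma)$ is concave, so its maximum is at most twice its average. Thus $\omega\le C$ everywhere. By Lemma 4, an orbit visits $Z$ a bounded number of times in $L$ steps. Together with (11), this gives $\Omega^*\le C$.

*Condition (c).* By (11), $\Omega^*(z)\ge1/2$ almost everywhere unless one of the first $L$ iterates of $z$ lies in $Z$, a closing gap or an outer interval. So by (4) and (9),
$$\bar\mu\{\Omega^*<1/2\}\le CL\delta+Cw(\log n)^2=o(\eta).$$

*Condition (d).* A singular gap $S$ that is not wide contains some $s\in\Sigma$ and is not closing. So $H=F(S)$ lies in $W_s$ and has data points as endpoints. By Lemma 5(iii), $\lambda_H(H\setminus R_s)\ge1/2$.

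For $z\in H\setminus R_s$, let $k(z)$ be the first time before $L$ at which its orbit lies in a singular gap. Put $k(z)=L$ if there is no such time. Regular gaps map into $U_n$, so for almost every such $z$ all earlier iterates lie in regular gaps. They also avoid $Z$, so $\Omega_{k(z)}(z)\ge1/2$ by (11). If $k(z)<L$, the gap reached is not contained in $Z$. It is therefore closing, and hence wide.

Summing (6) over the resulting paths, which are mutually exclusive, gives probability at least $1/4$. Theorem 3 and (10) now yield both bounds. ■

The second bound says that stretches of model and true orbits of length $o(n/(\log n)^4)$ are statistically indistinguishable at the resolution of the data.

The power of $n$ in the first bound is optimal for this model. The density $1/(\pi\sqrt{u(1-u)})$ of the full logistic map has derivative bounded below on $[0.6,0.9]$. On a subinterval $J$ its $L^1$ distance from any constant is thus at least $c|J|^2$. A step function with at most $n+2$ steps therefore has error at least $c/n$.

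We also obtain a form of topological consistency over infinite time.

**Corollary 1.** *In the setting of Theorem 4, for almost every $v\in U_n$ there is $z\in U$ with*
$$\limsup_{k\to\infty}\frac1k\sum_{i<k}|F^iv-T^iz|\le C\frac{(\log n)^6}{n}.$$

**Proof.** Let $J_i$ be the closure of the gap containing $F^iv$. If this gap is not closing, then $TJ_i\supset J_{i+1}$ by the intermediate value theorem. For every gap, (8) and (2) show that the interval $T^LJ_i$ has a complement of length $O(n^{-2K})$. By Lemma 5(ii), it contains $U_n$ and hence $J_{i+L}$.

Advance by one step from a gap that is not closing, and by $L$ steps from a closing gap. By compactness, some $z$ satisfies $T^iz\in J_i$ at all the times reached. The skipped times have upper density at most $L(2w+\|\nu_n-\mu\|)$. ■

## 7 Intermittency

Now let $T$ be given by (5). The difficulty moves from the critical point to the long laminar phases. It is overcome because a regular gap $(x,y)\subset(0,1/2)$ satisfies
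$$y\le Tx,\tag{12}$$
since $Tx$ is a data point larger than $x$. An excursion therefore visits each such gap at most once.

For an interval $I$, let $E(I)=\bigcup_{j\ge0}T_0^{-j}I$. This is the set of starting points of the excursions that meet $I$.

**Lemma 6.** *For almost every $u_0$ and all large $n$:*

*(i) $|E(I)|\le w$ for every gap or outer interval $I$;*

*(ii) every data point is at least $t_n=1/(2n(\log n)^2)$;*

*(iii) every gap has length at least $n^{-6}$.*

**Proof.** Draw $u_0$ from $\lambda$ and put $v_i=G^iu_0$. By (F2), given the branch of $G^i$ containing $u_0$, the density of $v_i$ lies between $1/D$ and $D$. By (F1), $r$ is integrable. So the data eventually contain at least $cn$ complete excursions.

(i) Suppose $|E(I)|>w$. Discarding the terms $j>n$ removes measure at most $a_n=o(w)$. Shrink $I$ to an interval $I'$ with endpoints in $n^{-3}\mathbb Z$. This removes $O(n^{-2})$, since $T_0^{-1}$ does not increase lengths. Next choose $\ell=O(\log n)$ with $2^{-\ell}\le n^{-3}$. Keep only the branches of $G^\ell$ contained in $\bigcup_{j\le n}T_0^{-j}I'$, which again removes $O(n^{-2})$.

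What remains depends only on $I'$ and has measure at least $w/2$. The points $v_0,v_\ell,v_{2\ell},\dots$ with index below $cn$ all miss it with probability at most $e^{-c(\log n)^2}$. There are $O(n^6)$ choices of $I'$. By the Borel–Cantelli lemma, eventually every such $I$ contains a data point.

(ii) The probabilities of the events $v_i<1/(i(\log i)^2)$ are summable. So eventually $v_i\ge t_n$ for all $i\le n+1$. Each excursion increases from its starting point.

(iii) On a branch $J$ of $G^k$, the derivative of $G^k-\mathrm{id}$ is at least $1/(2D|J|)$. Summing over branches gives $\lambda\{|G^kz-z|\le t\}\le4Dt$. Hence $v_0,\dots,v_{n+1}$ are eventually $n^{-4}$-separated.

By (ii) and the identity $a_{j-1}-a_j=2^\gamma a_j^{1+\gamma}$, we have $G'\le n^2$ on every branch containing a data point. Suppose that two data points are less than $n^{-6}$ apart. If they share a branch, they belong to different excursions, and their images under $G$ contradict the separation. Otherwise the larger one is within $n^{-6}$ of the left end of its branch. Its image is then below $n^{-4}$, contradicting $v_i\ge t_n$. ■

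**Theorem 5. (Consistency under Intermittency.)** *Let $T$ be given by (5) with $0<\gamma<1$. For Lebesgue almost every $u_0$ and all $n\ge n_0(u_0)$, every interpolating model has a climate $\nu_n$, and*
$$c\,n^{\gamma-1}(\log n)^{-2}\le\|\nu_n-\mu\|\le C\,n^{\gamma-1}(\log n)^6.$$
*Moreover, $\|Q_k^F(\nu_n)-Q_k^T\|\le C(k+n^\gamma)(\log n)^6/n$ for all $k\ge0$.*

**Proof.** The lower bound holds because $\nu_n$ gives no mass to $[0,t_n)$.

We estimate $e_k$. Gaps and outer intervals have length at most $w$, and $\rho$ is decreasing. Therefore
$$\|\rho-\bar\rho\|\le2\mu([0,2w])+w\rho(w)+Cw\le Cw^{1-\gamma}.$$

Suppose that the orbit of $z$ meets a gap or outer interval $I$ before time $k$. Then either $z\in E(I)$, or $T^iz\in T_1^{-1}E(I)$ for some $i<k$. By (F1) and Lemma 6(i), this has $\mu$-probability at most $C(w^{1-\gamma}+kw)$. We apply this to the singular gaps and outer intervals, of which there are at most five.

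On regular gaps in $Y$ we have $\omega=1$. For a regular gap $I\subset(0,1/2)$, the sets $T_0^{-j}I$ are disjoint by (12). Invariance then gives
$$\mu(I)=\sum_{j\ge0}\mu(T_1^{-1}T_0^{-j}I)\le Cw.$$
The oscillations of $\log T'$ on these gaps sum to at most $V=\log(2+\gamma)$. So the $\mu$-integral of $|\log\omega|$ over the regular gaps is $O(w)$. Altogether,
$$e_k\le C(w^{1-\gamma}+kw).\tag{13}$$

By Lemma 6(ii) and (F1), $r\le Ct_n^{-\gamma}$ on $U_n$. A path of regular gaps is the itinerary of a true orbit, so we may take $M=O(n^\gamma(\log n)^3)$. We verify Theorem 3 with $m=\lambda$, choosing $A$ so that $2^{-L}\le n^{-7}$.

*Condition (a).* The branches of $G^L$ contained in a gap cover all but a fraction $2/n$ of it. Apply (F2) to each of them.

*Condition (b).* By (12), the product of $\omega$ over any excursion is at most $e^V$. An excursion that starts above $\delta$ and stays in regular gaps has $O(\delta^{-\gamma})$ steps. At each of them $|\log\omega|\le Cw\delta^{\gamma-1}$. So its product is $\exp(O(w/\delta))$.

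Choose $j$ with $a_j\in[\delta,2\delta]$, and let $q(z)$ count the indices $i<L$ with $G^iz\le a_j$. Then $\Omega^*\le2e^{Vq}$. Since $(0,a_j]$ is a union of branches of $G$, (F2) gives $\lambda\{q\ge p\}\le(CL\delta)^p$. By Lemma 6(iii),
$$\int_{\{q\ge7\}}\Omega^*\,d\lambda_I\le2n^6\sum_{p\ge7}(Ce^VL\delta)^p=o(1).$$
On the set $\{q<7\}$, the function $\Omega^*$ is bounded.

*Condition (c).* By the same product estimate, $\Omega^*(z)\ge1/2$ almost everywhere unless some $G^iz$ with $i<L$ lies in $[0,\delta]$ or in $E(I)$, with $I$ a singular gap or an outer interval. These points have measure $O(L\delta)=o(\eta)$.

*Condition (d).* If the gap containing $1/2$ is not closing, its image has length at least $1-Cw$. So every singular gap is wide.

Theorem 3 and (13) give the upper bounds. ■

For $\gamma<1/2$ this again beats the $n^{-1/2}$ fluctuations of time averages. For $\gamma>1/2$ it matches, up to logarithms, their order $n^{\gamma-1}$ for typical observables [9].

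## 8 Interpolating Readouts and Forecasting

We return to the setting of [18]. Let $X$ be a compact metric space and $g:U\times X\to X$ a continuous map. Suppose that $g$ is *SI-invertible*, meaning that each $g(\cdot,x)$ is injective. Suppose also that it has the *unique solution property*: for every bi-infinite input, $x_{k+1}=g(u_k,x_k)$ has exactly one solution.

By [17, 18], the pair $(x_k,x_{k+1})$ is then a continuous function $H_2$ of the history $(\dots,u_{k-1},u_k)$. Moreover, the initial state is forgotten uniformly over inputs. The climate of the exact model is $(H_2)_*\widehat\mu$, where $\widehat\mu$ is the law of a left-infinite stationary orbit of $(T,\mu)$.

SI-invertibility lets us define a readout by $\Gamma_n(x,g(u,x))=F_n(u)$ for $u\in U_n$. The resulting recurrent conjugate network is
$$x_{k+1}=g\big(\Gamma_n(x_{k-1},x_k),x_k\big).\tag{14}$$

**Corollary 2.** *Let $T$, $u_0$ and $n$ be as in Theorem 4 or Theorem 5, and let $g$ be as above. There are probabilities $\pi_n\to(H_2)_*\widehat\mu$ on $X\times X$ with the following property. For almost every $v\in U_n$ and every $x_0\in X$, the empirical measures of the pairs $(x_k,x_{k+1})$ generated by (14) from $x_1=g(v,x_0)$ converge to $\pi_n$. Both limits are weak.*

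**Proof.** The inputs fed back in (14) are the points $F_n^kv$. For a continuous function $\varphi$ on $X\times X$, the function $\varphi\circ H_2$ is a uniform limit of continuous functions of finitely many inputs. Since $F_n$ is continuous with climate $\nu_n$, and $x_0$ is forgotten, the empirical measures converge to $\pi_n=(H_2)_*\widehat\nu_n$.

The gap lengths tend to zero, and $\|Q_k^F(\nu_n)-Q_k^T\|\to0$ for each fixed $k$. Hence $\widehat\nu_n\to\widehat\mu$ weakly, and the continuity of $H_2$ completes the proof. ■

## 9 Conclusions

Statistical instability does not prevent a deterministic model from learning the climate. For mixing Collet–Eckmann maps and for the maps (5), the closed linear interpolant of one typical noise-free orbit is consistent, with optimal powers of $n$ for that model. Theorem 2 shows that accuracy alone cannot account for this. The proof relies on the Markov structure that the orbit gives to its interpolant. Since the readout uses only the last input, exact data from (5) require no long memory either.

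Three questions remain open here. We do not know whether consistency holds for every logistic map with an absolutely continuous invariant probability. We have not treated observational noise. Finally, in higher dimensions an orbit no longer supplies a Markov partition, so the Hénon examples of [18] need a different idea.
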